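# Two-sided bounds on the propagation-of-chaos constant for Second-Order Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Hoffmann and Kim proved that, at high friction and small noise, the mean-square error between second-order Consensus-Based Optimization (CBO) with $J$ particles and its mean-field limit is at most $C_{\rm MFL}/J$ for all time. We study how far $C_{\rm MFL}$ can be improved, in the worst case over bounded Lipschitz objectives $f$ and initial laws of tail radius $R$. Let $a=\alpha\operatorname{osc}f$ and $K=\alpha R\operatorname{Lip}f$, where $\alpha$ is the inverse temperature. For mass $m$, friction $\gamma$ and noise strength $\sigma$, we show that
$$\log(C_{\rm MFL}/R^2)-a\ \asymp\ \Big(\gamma+\frac m\gamma\Big)\lambda,\qquad\text{where}\quad m\lambda^2+\gamma\lambda=K\big(1+\sigma\sqrt\lambda\big).$$
This holds with absolute constants in dimension two, for $a\ge1$, $K/a$ large and $\sigma^2K^2/\gamma$ small. For anisotropic noise it suffices that $\sigma^2a/\gamma$ is small, at the price of a factor $O(a)$ in the upper bound. A version of the upper bound holds in every dimension. In these regimes the constant is exponentially large at low friction. At fixed positive anisotropic noise its logarithm grows like $K^{2/3}$, compared with $K^2$ without inertia.

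## 1 Introduction

### 1.1 Second-Order CBO and Its Mean-Field Limit

Consensus-Based Optimization [3, 4] minimizes a function $f:\mathbf R^d\to\mathbf R$ without derivatives. It attracts a swarm of particles to the weighted mean
$$\mathcal M_\alpha(\rho):=\frac{\int x\,e^{-\alpha f(x)}\rho(\mathrm dx)}{\int e^{-\alpha f(x)}\rho(\mathrm dx)}.$$
The second-order model of Grassi and Pareschi [5] adds the inertia of Particle Swarm Optimization:
$$\mathrm dX^j_t=V^j_t\,\mathrm dt,\qquad m\,\mathrm dV^j_t=-\gamma V^j_t\,\mathrm dt-(X^j_t-M_t)\,\mathrm dt+\sigma S(X^j_t-M_t)\,\mathrm dW^j_t. \tag{1.1}$$
Here $1\le j\le J$ and $M_t=\mathcal M_\alpha(J^{-1}\sum_j\delta_{X^j_t})$. The noise is isotropic, $S(x)=|x|I_d$, or anisotropic, $S(x)=\operatorname{diag}(x)$.

The mean-field particles $(\bar X^j,\bar V^j)$ solve (1.1) with $M_t$ replaced by $\bar M_t=\mathcal M_\alpha(\operatorname{Law}\bar X^j_t)$. They use the same i.i.d. initial data and the same Brownian motions.

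### 1.2 Known Results and the Size of the Constant

For bounded Lipschitz objectives, Ha, Hoffmann and Kim [1] bound the mean-square distance between the two systems by $C_{\rm MFL}/J$, uniformly in time. Their work extends the first-order theorem of Gerber, Hoffmann, Kim and Vaes [2]. The revised version of [1] shows that the power of $J$ is optimal, so the number of particles needed is decided by the constant.

Write $a=\alpha\operatorname{osc}f$ and $\ell=\alpha\operatorname{Lip}f$. The bound on $\log C_{\rm MFL}$ in [1, v1] contains terms proportional to $\ell e^{2a}$ and $\sigma^2\ell^2e^{4a}$. The authors leave the dependence on $\alpha$ as an open direction. They also observe that their constant may be exponentially large in $\gamma$, and their hypotheses exclude low friction.

### 1.3 Literature Context

**Mean-field estimates.** Finite-time results for CBO and its inertial variants include [6, 7, 8]. Uniform-in-time results for modified dynamics appear in [9, 10]. We know of no earlier lower bound on the parameter dependence of the constant for (1.1).

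**Ideas taken from earlier work.** Synchronous coupling goes back to McKean and Sznitman [11]. From [1, 2] we take the separation of a translation mode from decaying fluctuations, the splitting into good and bad events, and the Hölder bound with factor $e^{a/p}$ for weighted averages. The sampling estimate is a standard importance-sampling computation; see [12]. The lower bound ends with Le Cam's two-point method [13, Chapter 2]. The exponent $2/3$ has the same scaling origin as the one for nilpotent Itô systems in [14].

### 1.4 Our Contributions

Let $K=\ell R$, where $R$ is the tail radius of the initial law (Assumption 2).

1. **An upper bound** (Theorem 3.1). It holds for all dimensions, masses and frictions, provided $K\ge1$ and $\sigma^2\lesssim\gamma/(a+d)$. For anisotropic noise, $d$ can be replaced by $1$.
2. **A lower bound** (Theorem 3.2). In dimension two, for $a\ge1$ and $K/a$ large, we construct an example whose error stays of order $R$ until $J$ is exponentially large. The noise must satisfy $\sigma^2\lesssim\gamma/a$ if it is anisotropic and $\sigma^2\lesssim\gamma/K^2$ if it is isotropic. The error is measured on the law of one particle, so no other coupling can do better.

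Where both theorems apply, they give the following conclusions.

- If $\sigma^2aK\le\gamma$, the exponential growth in $\gamma$ noted in [1] does occur for $\sqrt m\le\gamma\le\sqrt{mK}$, and then saturates. For $\gamma\le\sqrt m$ the constant is exponential in $1/\gamma$.
- At fixed $a$ and fixed positive anisotropic noise, the logarithm of the constant has order $K^{2/3}$ if $m>0$ and $K^2$ if $m=0$.
- For sub-Gaussian initial laws, $\operatorname{osc}f\le1$, a fixed Lipschitz bound and $\sigma\le\alpha^{-2}$, the logarithm is $\alpha+\Theta(\alpha^{3/4})$ if $m>0$ and $\Theta(\alpha^{3/2})$ if $m=0$. With inertia, the leading cost is only the importance-sampling factor $e^\alpha$.

**Future directions.** These are worst-case statements, and the examples have finitely supported initial laws. We do not determine the constant for isotropic noise with $\sigma^2K^2\gg\gamma$. For anisotropic noise with $\sigma^2aK\gg\gamma$, a factor $O(a)$ separates our two exponents.

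**Plan of the paper.** Section 2 sets up the problem and Section 3 states the results. Section 4 proves them, using lemmas established in Section 5.

## 2 Mathematical Setting

We take $m\ge0$, $\gamma,\alpha>0$ and $\sigma\ge0$. For $m=0$, (1.1) means first-order CBO,
$$\gamma\,\mathrm dX^j=-(X^j-M)\,\mathrm dt+\sigma S(X^j-M)\,\mathrm dW^j,$$
and all velocity terms are omitted.

### 2.1 Notation

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_q$ is the norm of $L^q(\mathbf P)$. For a function of time, $g^*_t:=\sup_{s\le t}|g_s|$. Let $\tau=d$ for isotropic noise and $\tau=1$ for anisotropic noise. Set
$$p:=a+4,\qquad \chi:=p-2+\tau.$$
For a family $y=(y^j)_{j\le J}$ of random vectors, put
$$\langle y\rangle:=\Big(\frac1J\sum_j|y^j|^p\Big)^{1/p},\qquad [y]:=\|\langle y\rangle\|_2 .$$

### 2.2 Assumptions

**Assumption 1.** The function $\alpha f$ has oscillation at most $a$ and is $\ell$-Lipschitz.

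**Assumption 2.** For some point $(x_*,v_*)$, the variable $\xi:=(|X_0-x_*|^2+m|V_0-v_*|^2)^{1/2}$ satisfies
$$\mathbf E\big[\xi^4\mathbf 1_{\xi>R}\big]\le e^{-a}R^4 .$$

Every law with a finite fourth moment satisfies Assumption 2 for some $R>0$.

Both systems are well posed under these assumptions. The coefficients of (1.1) are locally Lipschitz with linear growth. The map $\mathcal M_\alpha$ has linear growth and is $\mathcal W_2$-Lipschitz on sets of bounded second moment [2, Lemma 5.13]. The usual Picard iteration on $t\mapsto\bar M_t$ therefore applies; see also [6].

We study the normalized optimal constant
$$C_{\rm opt}:=\sup\ \frac J{R^2}\,\mathbf E\big[|X^1_t-\bar X^1_t|^2+m|V^1_t-\bar V^1_t|^2\big]. \tag{2.1}$$
The supremum runs over $t\ge0$, $J\ge1$, and all objectives and initial laws satisfying Assumptions 1 and 2.

Let $K:=\ell R$. For $s\ge0$, define the *amplification exponent*
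$$\mathcal A(s):=\Big(\gamma+\frac m\gamma\Big)\lambda,\qquad\text{where }\lambda>0\text{ solves}\quad m\lambda^2+\gamma\lambda=K(1+s\sqrt\lambda). \tag{2.2}$$

### 2.3 Rescaling and Decoupling

In all proofs we measure time in units of $\gamma$. This replaces $(m,\gamma,\sigma)$ by $(\mu,1,\sqrt\varepsilon)$, where
$$\mu:=m/\gamma^2,\qquad\varepsilon:=\sigma^2/\gamma,$$
and it leaves $m|V|^2$ unchanged.

Call a solution of $\mu y''+y'+y=0$ a *free motion*. Let $G$ be the free motion with $G(0)=0$ and $G'(0)=1/\mu$, and let $H(t)=1-e^{-t/\mu}$. For $\mu=0$, take $G(t)=e^{-t}$ and $H=1$.

Define the *centre* $z$ by $\mu z''+z'+z=M$, with initial data $(x_*,v_*)$. Put $Y^j:=X^j-z$ and $\Delta:=M-z$. Variation of constants gives
$$\mu z''+z'=\Delta,\qquad Y^j_t=y^j(t)+\sqrt\varepsilon\int_0^tG(t-s)\,S(Y^j_s-\Delta_s)\,\mathrm dW^j_s, \tag{2.3}$$
where $y^j$ is the free motion with data $(X^j_0-x_*,V^j_0-v_*)$. The same identities hold for the mean-field quantities $\bar z,\bar Y^j,\bar\Delta$. Both $\bar z$ and $\bar\Delta$ are deterministic.

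### 2.4 The Dispersion Function

For $\theta\ge0$ let
$$F_\theta(\lambda):=\frac{\lambda(1+\mu\lambda)}{1+\theta\sqrt\lambda}.$$
Directly from the definition,
$$\sqrt k\,F_\theta(\lambda)\le F_\theta(k\lambda)\le k^2F_\theta(\lambda)\qquad(k\ge1). \tag{2.4}$$
Hence $F_\theta=K$ has a unique positive root $\Lambda_\theta$, and $\mathcal A(s)=(1+\mu)\Lambda_{s/\sqrt\gamma}$. For $K,k\ge1$,
$$\Lambda_0\le\Lambda_\theta\le(1+\theta\sqrt K)^2\Lambda_0,\qquad \Lambda_{k\theta}\le k^2\Lambda_\theta,\qquad \mathcal A(s)\ge\tfrac12\sqrt{(1+\mu)K}. \tag{2.5}$$
The first two statements follow from (2.4), $\Lambda_0\le K$ and $F_{k\theta}\ge F_\theta/k$. The last holds because $\Lambda_\theta\ge K/2$ or $\mu\Lambda_\theta^2\ge K/2$.

### 2.5 Proof Strategy

Sampling perturbs the weighted mean by about $R\sqrt{e^a/J}$. A perturbation growing like $e^{\lambda t}$ displaces the particles with gain $1/(\lambda+\mu\lambda^2)$ through the drift. The gain through the noise is about $\sqrt{\varepsilon\lambda}$ times as large. The weights feed this displacement back into the weighted mean with gain up to $K$.

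The total gain is one when $F_{\sqrt\varepsilon}(\lambda)=K$. The feedback lasts for a time of order $1+\mu$, after which the swarm has contracted. For the upper bound we show that nothing grows faster. For the lower bound we place the heavily weighted particles on the coordinate axes, where this feedback is positive.

## 3 Main Results

### 3.1 Upper and Lower Bounds

**Theorem 3.1 (Upper bound).** Let $d\ge1$ and take either noise. If $K\ge1$ and $\sigma^2\chi\le\gamma/500$, then
$$\log C_{\rm opt}\le a+C\,\mathcal A(\sigma\sqrt\chi).$$

**Remark 1.** The noise condition covers the parameters admitted in [1, v1]. The conditions there for moment orders $2$ and $8$ imply $\sigma^2\gamma<m/(2\tau(1+e^a))$, $m<4/21$ and $\gamma^2>72$. Hence $\sigma^2\chi/\gamma<3m/(4\gamma^2)<1/500$.

**Theorem 3.2 (Lower bound).** There are absolute constants $c,C_0>0$ and $c_0\in(0,1/2500]$ with the following property. Let $d=2$, $a\ge1$ and $K\ge C_0a$, and assume one of the following:

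- **(A)** the noise is anisotropic and $\sigma^2a\le c_0\gamma$;
- **(B)** the noise is isotropic and $\sigma^2K^2\le c_0\gamma$.

Then there are an objective satisfying Assumption 1, a time $t_*\le\gamma+m/\gamma$, and two finitely supported initial laws with $\xi\le R$ and $\mathbf P(\xi\ne0)\le e^{1-a}$, such that for each $J\le\exp(a+c\mathcal A(\sigma))$ at least one of the two laws gives
$$\mathcal W_1\big(\operatorname{Law}X^1_{t_*},\operatorname{Law}\bar X^1_{t_*}\big)\ge cR .$$
Moreover, $\log C_{\rm opt}\ge a+c\,\mathcal A(\sigma)$.

Under these hypotheses $\chi\le5a$, so Theorem 3.1 applies too. With (2.5) we obtain
$$c\,\mathcal A(\sigma)\le\log C_{\rm opt}-a\le Ca\,\mathcal A(\sigma). \tag{3.1}$$

### 3.2 Dependence on the Parameters

**Corollary 3.3 (Friction).** Assume the hypotheses of Theorem 3.2 and $\sigma^2aK\le\gamma$, which is automatic in case (B). Then, with absolute constants,
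$$\log C_{\rm opt}-a\ \asymp\ \mathcal A(\sigma)\ \asymp\ \begin{cases}\sqrt{mK}/\gamma,&\gamma^2\le m,\\ \gamma\sqrt{K/m},&m\le\gamma^2\le mK,\\ K,&\gamma^2\ge mK.\end{cases}$$

Up to constants, the exponent is smallest near critical damping, $\gamma^2\asymp m$.

**Corollary 3.4 (Lipschitz constant).** Let $d=2$ and let the noise be anisotropic. Fix $a\ge1$, $m\ge0$ and $\gamma,\sigma>0$ with $\sigma^2a\le c_0\gamma$. As $K\to\infty$,
$$\log C_{\rm opt}\asymp K^{2/3}\quad\text{if }m>0,\qquad\log C_{\rm opt}\asymp K^2\quad\text{if }m=0,$$
with constants depending on the fixed parameters.

**Corollary 3.5 (Inverse temperature).** Let $d=2$, take either noise, and let $\sigma\le\alpha^{-2}$. Fix $m\ge0$ and $\gamma,L>0$. Define $C_{\rm MFL}(\alpha)$ as in (2.1), without the factor $R^{-2}$, over objectives with $\operatorname{osc}f\le1$ and $\operatorname{Lip}f\le L$, and over one of the classes of initial laws below. As $\alpha\to\infty$, the quantity $\log C_{\rm MFL}(\alpha)-\alpha$ has the following order.

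| Initial laws | $m>0$ | $m=0$ |
|---|---|---|
| $\xi\le R_0$, with $R_0\ge C_0/L$ fixed | $\alpha^{1/2}$ | $\alpha$ |
| $\mathbf Ee^{\xi^2}\le2$ | $\alpha^{3/4}$ | $\alpha^{3/2}$ |

## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

Let $\theta:=\sqrt{\varepsilon\chi}\le1/22$ and $\kappa:=1/(12(1+\mu))$. Set
$$u:=z-\bar z,\qquad\zeta^j:=Y^j-\bar Y^j,\qquad\delta:=\Delta-\bar\Delta .$$
Then $X^j-\bar X^j=u+\zeta^j$, and $u=H*\delta$ by (2.3).

**Step 1: A closed system of inequalities.** By (2.3) and Lemma 5.2,
$$\|u_t\|_2\le\int_0^tH(t-s)\|\delta_s\|_2\,\mathrm ds,\qquad[\zeta_t]^2\le\theta^2\int_0^tG(t-s)^2\big([\zeta_s]+\|\delta_s\|_2\big)^2\mathrm ds. \tag{4.1}$$
Lemma 5.3 allows us to apply Lemma 5.4 with $\varrho=10Re^{-3\kappa t}$. This gives
$$\|\delta_t\|_2\le e[\zeta_t]+20Ke^{-3\kappa t}\big(\|u_t\|_2+e[\zeta_t]\big)+60Re^{-3\kappa t}\sqrt{e^a/J}. \tag{4.2}$$

**Step 2: A weight with decreasing growth rate.** Let $\Lambda$ solve $F_\theta(\Lambda)=320K$. By (2.4), $\Lambda\le320^2\Lambda_\theta$. Define
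$$\lambda_t:=\Lambda e^{-\kappa t},\qquad E_t:=\exp\Big(\int_0^t\lambda_s\,\mathrm ds-\kappa t\Big).$$
Since $\lambda_t$ is positive and decreasing, for $s\le t$ we have
$$E_s\le E_te^{\kappa(t-s)},\qquad E_s\le E_te^{\kappa t}e^{-\lambda_t(t-s)}. \tag{4.3}$$

Fix a finite horizon, and let $N<\infty$ be the supremum of $\|\delta_t\|_2/E_t$ up to that horizon. Lemma 5.1(i) gives $\int_0^\infty G^2e^{2\kappa s}\mathrm ds\le1$. By (4.1) and the first bound in (4.3),
$$\sup_t\frac{[\zeta_t]}{E_t}\le\theta\Big(\sup_t\frac{[\zeta_t]}{E_t}+N\Big).$$
Thus $[\zeta_t]\le2\theta NE_t$. In particular, $e[\zeta_t]\le NE_t/4$ and $[\zeta_t]+\|\delta_t\|_2\le2NE_t$.

Now insert the second bound of (4.3) into (4.1) and use (5.1):
$$\|u_t\|_2+e[\zeta_t]\le NE_te^{\kappa t}\,\frac{1+e\sqrt2\,\theta\sqrt{\lambda_t}}{\lambda_t(1+\mu\lambda_t)}\le\frac{4NE_te^{\kappa t}}{F_\theta(\lambda_t)}\le\frac{NE_te^{3\kappa t}}{80K}.$$
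The last inequality uses (2.4). Since $E_t\ge e^{-\kappa t}$, (4.2) yields $N\le N/2+60R\sqrt{e^a/J}$. The horizon was arbitrary, so
$$\|\delta_t\|_2+[\zeta_t]\le240R\sqrt{e^a/J}\;e^{\Lambda/\kappa}e^{-\kappa t}\qquad(t\ge0). \tag{4.4}$$

**Step 3: Return to phase space.** Exchangeability gives $\|\zeta^1_t\|_2\le[\zeta_t]$, and $H\le1$ gives $\|u_t\|_2\le\int_0^\infty\|\delta_s\|_2\,\mathrm ds$.

For $\mu>0$, the derivatives $u'$ and $(\zeta^1)'$ are obtained by replacing $H$ by $H'$ and $G$ by $G'$. These kernels satisfy $\int_0^\infty H'=1$ and $\mu\int_0^\infty(G')^2=1/2$. Hence (4.4) and the Itô isometry give
$$C_{\rm opt}\le C(1+\mu)^2\exp\big(a+24(1+\mu)\Lambda\big).$$
Here $(1+\mu)\Lambda\le320^2\mathcal A(\sigma\sqrt\chi)$. The last bound in (2.5) absorbs the prefactor into the exponential. $\square$

### 4.2 Proof of Theorem 3.2

By scaling space we may take $R=1$. Fix $c_1:=10^{-6}$. An absolute constant $c_2\le c_1/16$ is chosen in Step 2, and then $c_0$ is taken small and $C_0$ large. Constants written $C$ or $O(\cdot)$ in Steps 1–3 and in Lemma 5.5 do not depend on these choices. Define
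$$(\theta_0,\nu,\vartheta):=\begin{cases}(\sqrt{\varepsilon a},\ \sqrt\varepsilon,\ |\tanh|)&\text{in case (A)},\\(K\sqrt\varepsilon,\ 0,\ \tanh)&\text{in case (B)}.\end{cases}$$
In both cases $\sqrt{\varepsilon p}\le3\theta_0\le3\sqrt{c_0}$.

**Step 1: The construction.**

*The objective.* Put $b_0:=e^{1-a}\le1/a$. Let $b=b_0$ on $[0,1/4]$. From there let $b$ solve $b'=8\min(1,ab)$ until it reaches $1$, and keep it constant afterwards. The passages from $b_0$ to $1/a$ and from $1/a$ to $1$ each have length at most $1/8$. Thus $b=1$ on $[1/2,\infty)$. Moreover, $b$ is $8$-Lipschitz and $\log b$ is $8a$-Lipschitz.

Define $\alpha f:=-\log w$, where
$$w(x):=b(|x|)\Big(1+\frac{g(x)}8\Big),\qquad g(x):=\tanh(x_1)\,\vartheta(Kx_2)+\tanh(x_2)\,\vartheta(Kx_1).$$
We have $3b_0/4\le w\le5/4$ and
$$\operatorname{Lip}(\log w)\le8a+\sqrt2(1+K)/6\le K.$$
So Assumption 1 holds.

*The time scales.* Let $t_0$ and $T$ be as in Lemma 5.1(ii). Define $t_1$ and $\eta$ by
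$$F_\nu(1/t_1)=c_1K/8,\qquad\eta:=2^{-\lfloor T/(2t_1)\rfloor}.$$
Since $F_\nu(1/t_0)\le(t_0+\mu)/t_0^2\le3$, we have $t_1\le t_0$ for large $C_0$. By (2.4), $1/t_1\ge(c_1/8)^2\Lambda_\nu$. By (2.5), $\Lambda_\nu\ge\Lambda_{\sqrt\varepsilon}/4$ in both cases. Therefore
$$T/t_1\ge c\,\mathcal A(\sigma)\ge c\sqrt{K}/2. \tag{4.5}$$
In particular, $\eta\le10^{-5}$ for large $C_0$.

*The initial laws.* Put $\pi_0:=b_0/2$. Under $\rho^\eta$, a particle starts at rest at the origin with probability $1-\pi_0$. We call it a *bulk* particle. Otherwise it has a type $(i,k,\iota)\in\{1,2\}^2\times\{\pm1\}$, which is taken with probability
$$\frac{\pi_0}8\big(1+\eta\iota\mathbf 1_{k=1}\big).$$
Its initial state $(X_0,\sqrt\mu V_0)$ is then $(\iota e_i,0)$ if $k=1$ and $(0,\iota e_i)$ if $k=2$. For $\mu=0$, the latter types simply start at the origin. The law $\rho^0$ is defined in the same way with $\eta$ replaced by $0$. With $(x_*,v_*)=0$, both laws have the stated properties.

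*Notation for the solution.* In Steps 2–4 we study the mean-field solution started from $\rho^\eta$, and we drop the bars on $z,Y,\Delta$. The data are invariant under exchange of the two coordinates. By uniqueness, $z$ and $\Delta$ are multiples of $\mathbf e:=(1,1)$, and we write them as $z_t\mathbf e$ and $\Delta_t\mathbf e$. Thus $z=H*\Delta$. Put
$$n_t:=\nu\Big(\int_0^tG(t-s)^2\Delta_s^2\,\mathrm ds\Big)^{1/2},\qquad r_t:=|z_t|+n_t,\qquad\Psi_t:=\eta+\min(1,Kr^*_t).$$
The function $\Psi$ is continuous and nondecreasing, with values in $[\eta,2]$.

Let $T'$ be the minimum of $T$ and the first time at which $|z_t|=c_2$. Since $K\ge1/c_2$ for large $C_0$,
$$|z_t|\le c_2\Psi_t\qquad(t\le T'). \tag{4.6}$$
Finally, write $Y=Y^\circ+\zeta$, where $Y^\circ$ solves the second equation in (2.3) with $\Delta=0$.

**Step 2: An upper bound on the force.** Let $t\le T'$ and $Z_t:=\mathbf Ew(\bar X_t)\ge3\pi_0/2$. Then $\Delta_t=\mathbf E[w(\bar X_t)Y_{t,1}]/Z_t$. By Hölder's inequality and Lemma 5.5(i), the contribution of $\zeta$ to this quotient is at most $e^{a/p}\|\zeta_t\|_p\le C\theta_0\Delta^*_t$. Lemma 5.5(ii) therefore gives
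$$\Delta_t=\frac{\pi_0}{8Z_t}\Big(2\eta P_t+\frac14Q_tB_t\Big)+O\big((c_2+\theta_0)\Psi_t+\theta_0\Delta^*_t\big), \tag{4.7}$$
with $P_t,Q_t,B_t$ as in that lemma. The first term is $O(\Psi_t)$. Taking suprema and absorbing $\theta_0\Delta^*_t$, we obtain
$$\Delta^*_t\le C\Psi_t,\qquad\|\zeta_t\|_p\le C\theta_0. \tag{4.8}$$
The second bound also holds conditionally on each initial state.

A bulk particle is located at $z_t\mathbf e+\zeta_t$. Its probability of lying outside the disc of radius $1/4$ is at most $(C\theta_0)^p\le e^{-p}\le b_0$. Hence
$$Z_t\le\tfrac54(2b_0+\pi_0)\le7\pi_0.$$
We now fix $c_2$, and take $c_0$ small, so that the error term in (4.7) is at most $c_1\Psi_t$.

**Step 3: A lower bound on the force.** We claim that
$$\Delta_t\ge c_1\Psi_t\qquad(t\le T'). \tag{4.9}$$
By continuity, it suffices to assume (4.9) on $[0,t)$ and deduce $\Delta_t\ge2c_1\Psi_t$. Under this assumption $z$ is nonnegative and nondecreasing on $[0,t]$. If $t>t_0$, then also
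$$z_t\ge c_1\Psi_{t-t_0}\int_0^{t_0}H=\tfrac12c_1\Psi_{t-t_0}. \tag{4.10}$$

We first compare $r^*_t$ with $r_t$. For $s\le t$, split the integral defining $n_s^2$ at time $t-t_0$.

- The earlier part, if present, is at most $C\varepsilon\Psi_{t-t_0}^2\le z_t^2$. This uses (4.8), (4.10) and $\int_0^\infty G^2=1/2$.
- At a later time $s'\le s$, Lemma 5.1(ii) gives $0\le G(s-s')\le H(t-s')\le2G(t-s')$. So the later part is at most $4n_t^2$.

It follows that $n^*_t\le z_t+2n_t$, and hence $r^*_t\le2r_t$.

Next we show that
$$B_t\ge\tfrac1{60}\min(1,Kr^*_t). \tag{4.11}$$
We use $\tanh x\ge\frac34\min(1,x)$ for $x\ge0$. In case (B), $B_t=\tanh(Kr^*_t)$, so (4.11) is immediate.

In case (A) we may assume $r_t>0$. By Lemma 5.5(iii), $\zeta_{t,2}$ is the sum of a centred Gaussian of variance $n_t^2$ and a remainder with $L^2$ norm at most $4\sqrt\varepsilon\,r_t$. The Gaussian is at least $n_t$ with probability at least $0.15$. The remainder exceeds $r_t/2$ in modulus with probability at most $64\varepsilon\le0.05$. So $z_t+\zeta_{t,2}\ge r^*_t/4$ with probability at least $0.1$, which proves (4.11).

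It remains to control the term $2\eta P_t$. For $t\le t_0$ it is at least $\eta/2$. For $t>t_0$ it is at least $-4\eta$, while (4.10) gives
$$\min(1,Kr^*_t)\ge\min(1,c_1K\eta/2)\ge10^5\eta.$$
Since $Q_t\ge1/8$, in either case
$$2\eta P_t+\tfrac14Q_tB_t\ge\Psi_t/2500 .$$
By (4.7) and $Z_t\le7\pi_0$, we conclude that $\Delta_t\ge\Psi_t/140000-c_1\Psi_t\ge2c_1\Psi_t$. This proves (4.9).

**Step 4: Growth to macroscopic size.** On $[0,t_1]$ we have $H(s)\ge s/(\mu+t_1)$ and $G\ge H/2$. If $t+t_1\le T'$, then (4.9) gives
$$r_{t+t_1}\ge c_1\Psi_t\Big(\frac{t_1^2}{2(\mu+t_1)}+\frac{\nu\,t_1^{3/2}}{\sqrt{12}\,(\mu+t_1)}\Big)\ge\frac{c_1\Psi_t}{4F_\nu(1/t_1)}=\frac{2\Psi_t}K .$$
Thus $\Psi_{t+t_1}\ge\min(1,2\Psi_t)$.

Suppose that $T'=T$. The choice of $\eta$ then gives $\Psi\ge1$ on $[T/2,T]$. Since $H$ is concave and nonnegative,
$$z_T\ge c_1\int_0^{T/2}H\ge\frac{c_1}4\int_0^TH\ge\frac{c_1}8>c_2,$$
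a contradiction. Hence $t_*:=T'$ satisfies $t_*<T\le1+\mu$ and $z_{t_*}=c_2$.

**Step 5: The particles cannot distinguish the two laws.** The function $\psi(x):=\min(|x_1|,|x_2|,1)$ is $1$-Lipschitz and takes values in $[0,1]$.

Under $\rho^\eta$, the bulk particles and (4.8) give $\mathbf E\psi(\bar X_{t_*})\ge c_2/2-C\theta_0$.

Under $\rho^0$, the mean-field solution is $\bar X=Y^\circ$, with $\bar M=0$. Indeed, the law of $Y^\circ$ is invariant under $x\mapsto-x$. In case (B) the function $w$ is even. In case (A) the process $Y^\circ$ stays on the axes, where $g=0$. The free motions lie on the axes, so Lemma 5.5(i) gives $\mathbf E\psi(\bar X_{t_*})\le C\theta_0$.

For small $c_0$, the two mean-field expectations therefore differ by at least $c_2/4$.

On the other hand,
$$\operatorname{KL}(\rho^\eta\,|\,\rho^0)\le\int\Big(\frac{\mathrm d\rho^\eta}{\mathrm d\rho^0}-1\Big)^2\mathrm d\rho^0=\frac{\pi_0\eta^2}2.$$
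By Pinsker's inequality, the $J$-fold products are within total variation $\sqrt{J\pi_0\eta^2/4}$. The particle dynamics applies the same Markov kernel to both. So the two values of $\mathbf E\psi(X^1_{t_*})$ differ by at most $c_2/12$ whenever
$$J\le J_*:=\frac{c_2^2}{36\pi_0\eta^2}.$$
For each such $J$, one of the two laws gives
$$|\mathbf E\psi(X^1_{t_*})-\mathbf E\psi(\bar X^1_{t_*})|\ge c_2/12.$$
This bounds $\mathcal W_1$ from below, and it implies $C_{\rm opt}\ge\lfloor J_*\rfloor(c_2/12)^2$.

By (4.5), $\log J_*\ge a+c\mathcal A(\sigma)-C$ and $\mathcal A(\sigma)\ge\sqrt{C_0}/2$. Taking $C_0$ large and decreasing $c$ proves both assertions. $\square$

### 4.3 Proofs of the Corollaries

*Corollary 3.3.* Here $\varepsilon\chi K\le5$, so (2.5) gives
$$\mathcal A(\sigma\sqrt\chi)\asymp\mathcal A(\sigma)\asymp\mathcal A(0)\asymp\frac{(\gamma+m/\gamma)K}{\sqrt{\gamma^2+mK}}.$$
The two theorems now give the three cases.

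*Corollary 3.4.* As $K\to\infty$, the root in (2.2) with $s=\sigma$ satisfies $\lambda\sim(\sigma K/m)^{2/3}$ if $m>0$, and $\lambda\sim(\sigma K/\gamma)^2$ if $m=0$. Apply (3.1).

*Corollary 3.5.* Take $a=\alpha$ and $\ell=\alpha L$. For bounded laws, apply both theorems with $R=R_0$.

If $\mathbf Ee^{\xi^2}\le2$ and $R^2=\alpha+2$, then
$$\mathbf E[\xi^4\mathbf 1_{\xi>R}]\le2R^4e^{-R^2}\le e^{-a}R^4,$$
so Assumption 2 holds. Conversely, the laws of Theorem 3.2 with $R^2=\alpha-1$ satisfy $\mathbf Ee^{\xi^2}\le2$.

Thus $K\asymp\alpha$ in the first class and $K\asymp\alpha^{3/2}$ in the second, and $\sigma K\to0$ in both. As in Corollary 3.3, both exponents have the order of $\mathcal A(0)$. This is $\sqrt K$ for $m>0$ and $K$ for $m=0$. The term $\log R^2$ is of lower order. $\square$

## 5 Auxiliary Results

### 5.1 Kernels and Stochastic Convolutions

Let $\varphi_1,\varphi_2$ be the free motions with $(y(0),\sqrt\mu\,y'(0))$ equal to $(1,0)$ and $(0,1)$, respectively. For $\mu=0$, set $\varphi_1=e^{-t}$ and $\varphi_2=0$.

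**Lemma 5.1 (Deterministic estimates).**

(i) Let $\beta:=1/(4(1+\mu))$. Every free motion satisfies
$$|y(t)|\le2e^{-\beta t}(|y(0)|^2+\mu|y'(0)|^2)^{1/2}.$$
We have $\int_0^\infty G^2=1/2$ and $\int_0^\infty G^2e^{2\beta t}\mathrm dt\le1$. If $\mu>0$, then $\mu\int_0^\infty(G')^2=1/2$. For $\lambda>0$,
$$\int_0^\infty He^{-\lambda t}\mathrm dt=\frac1{\lambda(1+\mu\lambda)},\qquad\int_0^\infty G^2e^{-2\lambda t}\mathrm dt\le\frac1{2\lambda(1+\mu\lambda)^2}. \tag{5.1}$$

(ii) Define $t_0$ by $\int_0^{t_0}H=1/2$, and let $T:=\max(t_0,\mu/4)$. Then
$$t_0\ge\max(1/2,\sqrt\mu),\qquad(1+\mu)/6\le T\le1+\mu.$$
On $[0,t_0]$ we have $H/2\le G\le H$ and $\varphi_1\ge1/2$. On $[0,T]$ we have $1/2\le\max_k|\varphi_k|\le1$.

*Proof.* The case $\mu=0$ is explicit, so let $\mu>0$.

(i) Let $\lambda\ge-\beta$. If $y$ is a free motion, then $v=e^{-\lambda t}y$ solves
$$\mu v''+k_1v'+k_0v=0,\qquad k_1=1+2\mu\lambda>0,\quad k_0=1+\lambda+\mu\lambda^2>0.$$
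So $k_0|v|^2+\mu|v'|^2$ is nonincreasing. For $\lambda=-\beta$ we have $k_0\in[3/4,1]$ and $\sqrt\mu\beta\le1/8$, which gives the decay bound.

Now take $y=G$. Multiplying the equation by $v'$ and by $v$, and integrating, gives $k_1\int(v')^2=1/(2\mu)$ and $\mu\int(v')^2=k_0\int v^2$. Hence $\int v^2=1/(2k_0k_1)$. All statements about $G$ follow, using $k_0k_1\ge1/2$ at $\lambda=-\beta$. The formula for $H$ is a direct integration.

(ii) The bounds on $t_0$ and $T$ follow from
$$t-\mu\le\int_0^tH\le\min\big(t,t^2/(2\mu)\big).$$
The energy $y^2+\mu(y')^2$ has derivative $-2(y')^2$. Hence the flow matrix in the coordinates $(y,\sqrt\mu y')$ has singular values in $[e^{-t/\mu},1]$. Its first row is $(\varphi_1,\varphi_2)$. This gives $|\varphi_k|\le1$ for all $t$, and $\max_k|\varphi_k|\ge1/2$ for $t\le\mu/4$.

On $[0,t_0]$ we have $\varphi_1=1-H*\varphi_1\ge1/2$. Similarly, $G=H-H*G$. As long as $G\ge0$ and $t\le t_0$, this identity gives $G\le H$ and then $G\ge H/2$. So $G$ cannot vanish on $(0,t_0]$. $\square$

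The first inequality below is a form of Zakai's inequality [15]. The second is its analogue for empirical averages.

**Lemma 5.2 (Stochastic convolutions).** For adapted processes $U^j,\tilde U^j$, let
$$N^j_t=\sqrt\varepsilon\int_0^tG(t-s)\big(S(U^j_s)-S(\tilde U^j_s)\big)\mathrm dW^j_s.$$
Then, for $q\ge2$,
$$\|N^j_t\|_q^2\le\varepsilon(q-2+\tau)\int_0^tG(t-s)^2\|U^j_s-\tilde U^j_s\|_q^2\,\mathrm ds,$$
$$[N_t]^2\le\varepsilon\chi\int_0^tG(t-s)^2[U_s-\tilde U_s]^2\,\mathrm ds .$$

*Proof.* Fix $t$, and let $I^j_s$ be the same integral with upper limit $s\le t$. Put $k^j_s=\sqrt\varepsilon|G(t-s)||U^j_s-\tilde U^j_s|$.

The matrix $S(x)-S(y)$ has operator norm at most $|x-y|$ and squared Frobenius norm at most $\tau|x-y|^2$. By Itô's formula, the drift of $|I^j|^q$ is at most
$$\tfrac q2(q-2+\tau)|I^j|^{q-2}(k^j)^2.$$
Take expectations, apply Hölder's inequality and integrate the resulting differential inequality. This proves the first bound.

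For $q=p$, average over $j$ instead. The drift of $\langle I\rangle^p$ is then at most $\frac p2\chi\langle I\rangle^{p-2}\langle k\rangle^2$. For $\epsilon'>0$, the map $x\mapsto(\epsilon'+x)^{2/p}$ is increasing and concave. So $(\epsilon'+\langle I\rangle^p)^{2/p}$ has drift at most $\chi\langle k\rangle^2$. Take expectations and let $\epsilon'\to0$.

In both arguments, localization and Fatou's lemma remove the local martingale terms. $\square$

### 5.2 Decay of Weighted Moments

Call a random variable $h$ *admissible* if $0\le h\le e^a$ and $\mathbf Eh\le1$.

**Lemma 5.3 (Mean-field tails).** Suppose that Assumptions 1 and 2 hold and that $\theta=\sqrt{\varepsilon\chi}\le1/22$. Then, for every $t\ge0$ and every admissible $h$,
$$\big(\mathbf E[h|\bar Y_t|^4]\big)^{1/4}\le10Re^{-\beta t}.$$

*Proof.* Work on a finite time interval, and let $D$ be the supremum of $e^{\beta t}|\bar\Delta_t|$ there. Apply Lemma 5.2 to (2.3), conditionally on the initial state. By Lemma 5.1(i), the quantity
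$$A:=\sup_te^{\beta t}\,\mathbf E[|\bar Y_t|^p\mid\mathcal F_0]^{1/p}$$
satisfies $A\le2\xi+\theta(A+D)$. It is finite almost surely, so $A\le(2\xi+\theta D)/(1-\theta)$.

Put $A_0:=(2R+\theta D)/(1-\theta)$. On $\{\xi\le R\}$ we have $A\le A_0$, and Hölder's inequality gives
$$\big(\mathbf E[h|\bar Y_t|^4\mathbf 1_{\xi\le R}]\big)^{1/4}\le e^{a/p}A_0e^{-\beta t}.$$
On $\{\xi>R\}$ we have $A\le A_0\xi/R$, and Assumption 2 gives
$$\big(\mathbf E[h|\bar Y_t|^4\mathbf 1_{\xi>R}]\big)^{1/4}\le A_0e^{-\beta t}.$$
The sum of these bounds is at most $4(2R+\theta D)e^{-\beta t}$.

The normalized weight $e^{-\alpha f(\bar X_t)}/\mathbf Ee^{-\alpha f(\bar X_t)}$ is admissible. Using it as $h$ yields $D\le4(2R+\theta D)$. Thus $D\le10R$, and $4(2R+\theta D)\le10R$. $\square$

### 5.3 Weighted-Mean Estimates

**Lemma 5.4 (Stability and sampling).** Let Assumption 1 hold. Let $\bar X^j=\bar z+\bar Y^j$ be i.i.d., with $\bar z$ deterministic, and suppose that $\mathbf E[h|\bar Y^1|^4]\le\varrho^4$ for all admissible $h$, where $\varrho>0$. For arbitrary random vectors $u,\zeta^j$, set $X^j=\bar X^j+u+\zeta^j$ and
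$$\delta:=\mathcal M_\alpha\Big(\frac1J\sum_j\delta_{X^j}\Big)-u-\mathcal M_\alpha(\operatorname{Law}\bar X^1).$$
Then
$$\|\delta\|_2\le e[\zeta]+2\ell\varrho\big(\|u\|_2+e[\zeta]\big)+6\varrho\sqrt{e^a/J}.$$

*Proof.* Let $\Omega$ be the set of probability vectors $\omega$ with all $\omega_j\le e^a/J$. For $\omega\in\Omega$, Hölder's inequality gives $(\sum_j\omega_j|\zeta^j|^2)^{1/2}\le e\langle\zeta\rangle$. Put
$$\Theta^2:=\max_{\omega\in\Omega}\sum_j\omega_j|\bar Y^j|^2.$$
For $s\in[0,1]$, define $\omega^s\in\Omega$ by
$$\omega^s_j\propto\exp\big(-\alpha(1-s)f(\bar X^j)-\alpha sf(X^j)\big).$$
Let $\bar\Delta:=\mathcal M_\alpha(\operatorname{Law}\bar X^1)-\bar z$, so that $|\bar\Delta|\le\varrho$. Then
$$\delta=\sum_j\omega^1_j\zeta^j+D_1,\qquad D_s:=\sum_j\omega^s_j\bar Y^j-\bar\Delta .$$
The first sum contributes at most $e[\zeta]$. We estimate $D_1$ on two events.

**The bad event $\Theta>2\varrho$.** We have $\mathbf P(|\bar Y^1|>\varrho)<e^{-a}$. Otherwise the normalized indicator of this event would be admissible and would violate the hypothesis. Hence $e^a\mathbf 1_{|\bar Y^1|>\varrho}$ is admissible, and
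$$\mathbf E[|\bar Y^1|^4\mathbf 1_{|\bar Y^1|>\varrho}]\le e^{-a}\varrho^4.$$
The variable $U:=\frac{e^a}J\sum_j|\bar Y^j|^2\mathbf 1_{|\bar Y^j|>\varrho}$ therefore satisfies
$$\Theta^2\le\varrho^2+U,\qquad\mathbf EU\le\varrho^2,\qquad\operatorname{Var}U\le\varrho^4e^a/J.$$
On the bad event, $U-\mathbf EU\ge\Theta^2-2\varrho^2\ge\varrho\Theta$ and $|D_1|\le2\Theta$. This event contributes at most $2\varrho\sqrt{e^a/J}$ to the $L^2$ norm.

**The good event $\Theta\le2\varrho$.** The derivative $\partial_sD_s$ is minus the covariance of $\bar Y^j$ and $\alpha f(X^j)-\alpha f(\bar X^j)$ under $\omega^s$. By the Cauchy–Schwarz inequality,
$$|D_1-D_0|\le2\varrho\ell\big(|u|+e\langle\zeta\rangle\big).$$
Let $h_j:=e^{-\alpha f(\bar X^j)}/\mathbf Ee^{-\alpha f(\bar X^j)}$. Then
$$D_0=\frac1J\sum_jh_j(\bar Y^j-\bar\Delta)+D_0\cdot\frac1J\sum_j(1-h_j).$$
Both averages have i.i.d. centred summands. Their $L^2$ norms are at most $\varrho\sqrt{e^a/J}$ and $\sqrt{e^a/J}$, respectively. On the good event $|D_0|\le3\varrho$, so $D_0$ contributes at most $4\varrho\sqrt{e^a/J}$. Adding the contributions proves the lemma. $\square$

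### 5.4 Response of the Weighted Mean in the Example

**Lemma 5.5.** In the setting of Step 1 of Section 4.2, the following hold for $t\le T'$.

(i) Conditionally on each initial state, $\|Y^\circ_t-y(t)\|_4\le C\sqrt\varepsilon$, and $\|\zeta_t\|_q\le2\sqrt{\varepsilon q}\,\Delta^*_t$ for $2\le q\le p$.

(ii) Put $B_t:=\mathbf E|\tanh(K(z_t+\zeta_{t,2}))|$ in case (A), and $B_t:=\tanh(Kz_t)$ in case (B). Then $|B_t|\le3\Psi_t$, and
$$\mathbf E[w(\bar X_t)Y^\circ_{t,1}]=\frac{\pi_0}8\Big(2\eta P_t+\frac14Q_tB_t\Big)+\pi_0\,O\big((c_2+\theta_0)\Psi_t+\theta_0\Delta^*_t\big).$$
Here $|P_t|\le2$ and $1/8\le Q_t\le4$, and $P_t\ge1/4$ if $t\le t_0$.

(iii) In case (A), $\zeta_{t,2}$ is the sum of a centred Gaussian of variance $n_t^2$ and a remainder with $L^2$ norm at most $2\sqrt\varepsilon\,n^*_t$.

*Proof.* (i) Since $\tau\le2$, Lemma 5.2 gives
$$\sup_{s\le t}\|\zeta_s\|_q\le\sqrt{\varepsilon q/2}\,\Big(\sup_{s\le t}\|\zeta_s\|_q+\sqrt2\Delta^*_t\Big).$$
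The first term on the right can be absorbed. The bound for $Y^\circ-y$ follows in the same way from $|y|\le1$.

(iii) In case (A), each coordinate of $\zeta$ solves
$$\zeta_{t,i}=\sqrt\varepsilon\int_0^tG(t-s)(\zeta_{s,i}-\Delta_s)\,\mathrm dW_{s,i}. \tag{5.2}$$
The part containing $\Delta$ is the stated Gaussian. The other part has $L^2$ norm at most $\sqrt{\varepsilon/2}\,\sup_{s\le t}\|\zeta_{s,i}\|_2$. Hence this supremum is at most $2n^*_t$, which proves (iii). It also gives $|B_t|\le3\Psi_t$, a bound that is immediate in case (B).

(ii) We omit the index $t$. Since $b$ and $\tanh$ have absolute Lipschitz constants and $|\vartheta|\le1$,
$$w(xe_1+v)=b(|x|)\Big(1+\frac18\tanh(x)\,\vartheta(Kv_2)\Big)+O(|v|)\qquad(x\in\mathbf R,\ v\in\mathbf R^2). \tag{5.3}$$

**Case (A).** Only the types $(1,k,\iota)$ have $Y^\circ_1\ne0$. For these types $Y^\circ=\iota\Phi_ke_1$, where $\Phi_k$ is a functional of $W_1$ that does not depend on $\iota$. By (i), $\|\Phi_k-\varphi_k\|_4\le C\sqrt\varepsilon$. By (5.2), $\zeta_2$ depends only on $W_2$, so it is independent of $\Phi_k$ and of the type.

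Apply (5.3) with $x=\iota\Phi_k$ and $v=z\mathbf e+\zeta$. Multiply by $\iota\Phi_k$ and sum over the types with their probabilities. This gives the stated main term, with
$$P:=\mathbf E[\Phi_1b(|\Phi_1|)],\qquad Q:=\sum_{k=1}^2\mathbf E[\Phi_k\tanh(\Phi_k)\,b(|\Phi_k|)]. \tag{5.4}$$
The error is $\pi_0\,O(|z|+\|\zeta\|_2)$. It has the required size by (4.6) and (i).

**Case (B).** Bulk particles have $Y^\circ=0$. The function $w$ is $CK$-Lipschitz, so replacing $\bar X$ by $z\mathbf e+Y^\circ$ costs $O(\pi_0K\sqrt\varepsilon\Delta^*)=O(\pi_0\theta_0\Delta^*)$.

Given the type $(i,k,\iota)$, the variable $Y^\circ$ has the law of $\iota U$, where $U=\varphi_ke_i+N$ and $\|N\|_4\le C\sqrt\varepsilon$. Put $w_\pm:=w(U\pm z\mathbf e)$. Since $w$ is even, the two signs $\iota=\pm1$ together contribute
$$\frac{\pi_0}8\,\mathbf E\Big[U_1\big\{(w_+-w_-)+\eta\mathbf 1_{k=1}(w_++w_-)\big\}\Big].$$
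The expression in braces is $O(\Psi)$. We may therefore replace $U_1$ by $\varphi_k\mathbf 1_{i=1}$, at a cost $O(\pi_0\sqrt\varepsilon\Psi)$.

Let $i=1$. By (5.3) and the oddness of $\tanh$,
$$w_++w_-=2b(|\varphi_k|)+O(|z|+K|N|).$$
For the difference, set $D(x):=\tanh(K(x+z))-\tanh(K(x-z))$. Then
$$w_+-w_-=\tfrac18b(|U|)\big(\tanh(U_1)D(N_2)+\tanh(N_2)D(U_1)\big)+O(|z|).$$
The function $\tanh$ and its first two derivatives are bounded, so $|D|\le C\Psi$ and $|D'|\le CK\Psi$. Also $D(0)=2B$. Hence
$$w_+-w_-=\tfrac14b(|\varphi_k|)\tanh(\varphi_k)B+O(|z|+K|N|\Psi).$$
Take expectations, and use (4.6) and $K\mathbf E|N|\le C\theta_0$. This proves the identity, with $P$ and $Q$ given by (5.4) for $\Phi_k=\varphi_k$.

**Bounds on $P$ and $Q$.** The functions of $\Phi_k$ in (5.4) are $C$-Lipschitz. Replacing $\Phi_k$ by $\varphi_k$ therefore changes $P$ and $Q$ by $O(\sqrt\varepsilon)$. After this replacement, Lemma 5.1(ii) gives $|P|\le1$ and $\frac12\tanh\frac12\le Q\le2$, with $P\ge1/2$ on $[0,t_0]$. The stated bounds follow for small $c_0$. $\square$
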